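# Fast Rates for Cross-Modality Contrastive Distillation through a Projected Modality Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-modality distillation trains an encoder for a data-poor modality from a teacher in a data-rich one, using only unlabeled pairs. Lin et al. (2024) bound the downstream risk of this procedure by the total variation distance between the two modalities, under the assumption that the distillation loss controls the downstream loss. We prove an excess-risk bound for the same algorithm without that assumption. Total variation is replaced by a *projected gap*, which averages out whatever the target modality cannot observe and can vanish while total variation is close to one. The sampling terms decay at fast rates, although the loss couples every pair in the sample. At temperature $\tau$ and feature-variance level $\lambda$, the gap is multiplied by $\tau^2e^{2/\tau}/\lambda$, and we show that no label-free method improves this factor by more than a constant. For fixed $\tau$ and $\lambda$, the dependence on the gap and on both unlabeled sample sizes is minimax optimal over finite classes, up to a logarithmic term.

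## 1 Introduction

Sketches, depth maps and audio come with far less training data than images. A common remedy is to pretrain a teacher on images, transfer it to the scarce modality through unlabeled pairs, and fit a small head on a few labels (Gupta et al., 2016). Lin et al. (2024) formalize this pipeline as cross-modality contrastive distillation (CMCD). Their main result, Theorem 3.3, has the form

$$\text{target risk}\le \kappa B\, d_{TV}(\mathbb P_{\phi_{\mathcal B}^*},\mathbb P_{\phi_{\mathcal A}^*})+\text{training errors}+\text{sampling terms}.$$

This leaves three difficulties. First, total variation charges the student for everything the teacher encodes, including attributes such as color that a sketch does not contain. Second, the constant $\kappa$ comes from an informativeness assumption which, for linear heads and sign-symmetric encoder classes, prevents the argument from certifying better than chance performance (Section 4.2). Third, the proof treats the $m^2$ pairs formed from $m$ examples as independent.

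We address all three without changing the algorithm. For a fixed temperature, a fixed feature spectrum, well-specified classes and exact minimization, our result reads

$$\text{excess risk}\lesssim \Delta+\frac{D_{\mathcal A}}{n_{\mathcal A}}+\frac{D_{\mathcal B}}{m}+\frac{D_\Psi}{m\wedge n_{\mathcal B}},$$

up to logarithms. Here $\Delta$ is the projected gap, the $D$'s count the parameters of teacher, student and head, and $n_{\mathcal A},m,n_{\mathcal B}$ count the source, paired and labeled examples.

The paper makes three contributions.

- We show that the part of the modality gap invisible from the target acts as noise and averages out (Theorem 3.2). The main tool is a concentration inequality for the dependent array of teacher similarities.
- We derive an excess-risk bound for the whole algorithm, with fast rates, no informativeness assumption and no realizability assumption (Theorem 3.4).
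- We prove matching lower bounds (Theorem 4.1), and show that no such guarantee holds for the CLIP-style variant of the algorithm (Appendix B).

## 2 Related Works

**Cross-modality transfer/distillation.** The closest work is Lin et al. (2024), which combines the loss of Fang et al. (2021) with the pretraining theory of Ge et al. (2023). Xue et al. (2023) argue that transfer depends on the features shared by the modalities, and the projected gap is one quantitative form of that idea. Xie et al. (2025) give a mutual-information criterion in a Gaussian model. For unpaired data and a supervised teacher, Tran et al. (2026) bound the student's risk by the teacher's risk plus two alignment terms, with sampling error of order $n^{-1/2}$ or slower. Dong et al. (2023) study relational distillation as spectral clustering. Separating teacher error into bias and variance appears in Menon et al. (2021).

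**Contrastive learning.** Tosh et al. (2021) and Lee et al. (2021) explain self-supervision through conditional expectations between views. Oko et al. (2025) and Lin and Mei (2025) show that near-minimizers of InfoNCE are approximately sufficient statistics. The latter cover full-batch training, at rate $n^{-1/2}$. Li et al. (2026a) prove consistency and uniform deviation bounds, and Li et al. (2026b) study approximation error. Our Lemma 3.1 gives a rate of order $(\log n)/n$ for full-batch InfoNCE over parametric classes, with a constant factor on the approximation error.

**Theoretical results.** Nielsen et al. (2025, 2026) show that softmax models can be close in KL divergence and have dissimilar representations, and that a lower bound on the probabilities restores control through the logits. Procrustes inequalities pass from Gram matrices to features (Tu et al., 2016; Arias-Castro et al., 2020; Maystre et al., 2025). Lemma 3.3 combines these two known ideas, and Theorem 4.1(a) is in the spirit of the examples of Nielsen et al. Our uniform bounds use chaining with an offset, as in Liang et al. (2015). To our knowledge, Theorems 3.2, 3.4 and 4.1 are new.

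## 3 Methodology

**Notations.** A paired example $(A,X)$ consists of a source input $A\sim\mu_{\mathcal A}$ and a target input $X\sim\mu_{\mathcal B}$. We write $(A',X')$ for an independent copy. A positive pair $(A,A^+)$ consists of two source views. Both views have law $\mu_{\mathcal A}$, and their joint density with respect to $\mu_{\mathcal A}\otimes\mu_{\mathcal A}$ is $r$. Labels take finitely many values and follow $\pi(\cdot\mid X)$.

Encoders in $\Phi_{\mathcal A}$ and $\Phi_{\mathcal B}$ take values in a Euclidean unit ball, of dimension $d$ for $\Phi_{\mathcal B}$. A head $\psi\in\Psi_{\mathcal B}$ maps $z\in\mathbb R^d$ to a label distribution $\psi(\cdot\mid z)$. The excess cross-entropy risk is

$$\mathcal E(\psi\circ g)=\mathbb E\,\mathrm{KL}\big(\pi(\cdot\mid X)\,\|\,\psi(\cdot\mid g(X))\big).$$

An encoder $g$ has a population Gibbs kernel and, on a sample of size $m$, a batch kernel:

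$$p_g(x,x')=\frac{e^{g(x)\cdot g(x')/\tau}}{\mathbb E\,e^{g(x)\cdot g(X')/\tau}},\qquad \hat p_g(j,i)=\frac{e^{g(X_j)\cdot g(X_i)/\tau}}{\frac1m\sum_t e^{g(X_j)\cdot g(X_t)/\tau}}.$$

The same definitions apply to source encoders. We view population kernels as functions of $((A,X),(A',X'))$ and set

$$\mathrm{KL}(p\|q)=\mathbb E\,p\log(p/q),\qquad h^2(p,q)=\mathbb E(\sqrt p-\sqrt q)^2,\qquad d_{TV}(p,q)=\tfrac12\mathbb E|p-q|.$$

For $m\times m$ arrays, $\langle U\rangle$ is the mean entry, operations inside $\langle\cdot\rangle$ are entrywise, and $\hat h^2(U,V)=\langle(\sqrt U-\sqrt V)^2\rangle$.

A class $\mathcal F$ with covering numbers $N(s)$, by balls centered in $\mathcal F$, has complexity

$$\mathfrak C_n(\mathcal F)=\inf_{0<\rho\le1}\Big\{\rho^2+\frac{\log N(\rho)}n+\int_{\rho^2/4}^{\rho}\sqrt{\frac{\log N(s)}n}\,ds\Big\}.$$

This is at most $(\log|\mathcal F|)/n$ for finite classes. It is $O(D\log n/n)$ for bounded Lipschitz families with $D$ parameters, and $O(n^{-2/(2+q)})$ if $\log N(s)\lesssim s^{-q}$ with $q<2$. Encoder classes carry the metric $\sup_x\|g(x)-g'(x)\|$.

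Throughout, $C$ and $c$ are positive absolute constants, $\delta\in(0,1/3]$, and sample sizes are at least 2. We assume the usual measurability conditions.

### 3.1 Framework of Contrastive Distillation

We recall the algorithm of Lin et al. (2024), with each loss averaged over examples. The three steps use independent i.i.d. samples.

**Step 1.** Given $n_{\mathcal A}$ positive pairs, the teacher $\hat\phi_{\mathcal A}$ minimizes over $f\in\Phi_{\mathcal A}$, to within $\epsilon_{\mathcal A}$,

$$\mathcal L_{\rm InfoNCE}(f)=-\frac1{n_{\mathcal A}}\sum_j\log\frac{e^{f(A_j)\cdot f(A_j^+)/\tau}}{\sum_i e^{f(A_j)\cdot f(A_i^+)/\tau}}.$$

**Step 2.** Given $m$ pairs $(A_i,X_i)$, the student $\hat\phi_{\mathcal B}$ minimizes over $g\in\Phi_{\mathcal B}$, to within $\epsilon_{\mathcal{AB}}$, the cross-modality distillation loss

$$\mathcal L_{\rm CMD}(g)=-\big\langle\hat p_{\hat\phi_{\mathcal A}}\log(\hat p_g/m)\big\rangle .$$

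**Step 3.** Given $n_{\mathcal B}$ labeled target examples, $\hat\psi_{\mathcal B}$ minimizes the average cross-entropy of $\psi\circ\hat\phi_{\mathcal B}$ over $\Psi_{\mathcal B}$, to within $\epsilon_{\mathcal B}$.

### 3.2 Theoretical Analysis

We bound the three steps in order. Our one assumption does not relate the distillation loss to the downstream task.

**Assumption 3.1** (Boundedness). There are $B\ge\max(1,1/\tau)$ and $L\ge1$ such that:

1. $r\le\chi:=e^{2B}$;
2. for every $\psi\in\Psi_{\mathcal B}$ and every $y$, the map $z\mapsto-\log\psi(y\mid z)$ is $L$-Lipschitz on $\mathbb R^d$ and at most $L$ on the unit ball.

The first condition is automatic in the well-specified model $r=p_{\phi^*_{\mathcal A}}$ of Lin et al. We give $\Psi_{\mathcal B}$ the pseudometric $L^{-1}\sup_{y,\|z\|\le1}|\log\psi(y\mid z)-\log\psi'(y\mid z)|$.

Since $\mathcal L_{\rm CMD}$ is invariant under rotations of the student, Step 3 must be able to undo them. Let $\mathcal T$ be the set of affine maps $z\mapsto Wz+v$ with $\|W\|_{\rm op}\le1$ and $\|v\|\le2$. We call $\psi$ *stable* if $\psi\circ T\in\Psi_{\mathcal B}$ for every $T\in\mathcal T$. For example, among softmax heads with weight vectors of norm at most $w$ and biases at most $3w$ in absolute value, every head with biases at most $w$ is stable. The same holds for a network whose first layer is constrained in this way.

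We begin with the teacher. Write $\Delta_{\mathcal A}=\inf_{f\in\Phi_{\mathcal A}}\mathrm{KL}(r\|p_f)$ and $\zeta_n=\chi\log(n/\delta)/n$.

**Lemma 3.1.** *With probability at least $1-\delta$, we have $h^2(r,p_{\hat\phi_{\mathcal A}})\le C\,\Gamma_{\mathcal A}$, where*

$$\Gamma_{\mathcal A}=\Delta_{\mathcal A}+\epsilon_{\mathcal A}+B\chi\,\mathfrak C_{n_{\mathcal A}}(\Phi_{\mathcal A})+B\zeta_{n_{\mathcal A}}.$$

The proof is in Appendix A.2. For the distillation step, define the projected kernel and the **projected gap** of $\phi\in\Phi_{\mathcal B}$ by

$$\bar r(x,x')=\mathbb E[r(A,A')\mid X=x,X'=x'],\qquad \Delta(\phi)=\mathrm{KL}(\bar r\,\|\,p_\phi).$$

Thus $\bar r$ is the density of the target pair obtained by translating each view of a source positive pair independently. By Jensen's inequality and Lemma A.1, $\Delta(\phi)\le8B\,h^2(r,p_\phi)\le16B\,d_{TV}(r,p_\phi)$. Our bounds involve

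$$G(\phi)=\min\big\{\Delta(\phi)+B\,\mathfrak C_m(\Phi_{\mathcal B}),\ B\,h^2(r,p_\phi)\big\}\le 2B\,d_{TV}(r,p_\phi).\tag{1}$$

When $r=p_{\phi_{\mathcal A}^*}$ and $\phi=\phi^*_{\mathcal B}$, the distance on the right is the population form of the gap of Lin et al.

**Theorem 3.2.** *Fix a teacher $\hat\phi_{\mathcal A}$ and any $\phi\in\Phi_{\mathcal B}$. With probability at least $1-\delta$ over the paired sample,*

$$\hat h^2(\hat p_{\hat\phi_{\mathcal B}},\hat p_\phi)\le C\big[G(\phi)+\epsilon_{\mathcal{AB}}+B\,h^2(r,p_{\hat\phi_{\mathcal A}})+B\zeta_m\big].$$

*Proof sketch.* Condition on the target inputs. Every student then becomes a fixed array, and $r(A_j,A_i)$ is a noisy observation of $\bar r(X_j,X_i)$. We integrate out the two arguments of $r$ one after the other, using two supermartingales. Rows and columns of $r$ both have mean one, so each example carries bounded total weight even though single entries can be as large as $\chi$. This is why the student's complexity is multiplied by $B$ rather than $\chi$. Appendix A.3 gives the full proof.

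The next lemma replaces the informativeness assumption. It is deterministic, and we apply it on the sample before passing to the population.

**Lemma 3.3.** *Let $g$ and $\phi$ be target encoders, and let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be the eigenvalues of the empirical covariance of $\phi(X_1),\dots,\phi(X_m)$. If $\hat\lambda_k>0$, then some $T\in\mathcal T$ satisfies*

$$\frac1m\sum_i\|T(g(X_i))-\phi(X_i)\|^2\le\frac{4\tau^2e^{2/\tau}}{\hat\lambda_k}\,\hat h^2(\hat p_g,\hat p_\phi)+\sum_{l>k}\hat\lambda_l .$$

*For $k=0$, the same holds without the first term.*

We can now state the main result. Let $\mathrm{tail}_\lambda(\phi)$ be the sum of the eigenvalues of $\mathrm{Cov}(\phi(X))$ that are strictly smaller than $\lambda$.

**Theorem 3.4.** *Let Assumption 3.1 hold. Fix any $\phi\in\Phi_{\mathcal B}$, any stable $\psi$ and any $\lambda\in(0,1]$, and put $\kappa=\tau^2e^{2/\tau}/\lambda$. With probability at least $1-\delta$,*

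$$\begin{aligned}
\mathcal E(\hat\psi_{\mathcal B}\circ\hat\phi_{\mathcal B})\le{}&6\,\mathcal E(\psi\circ\phi)+2\epsilon_{\mathcal B}+CL^2\big[\kappa\,G(\phi)+\kappa\,\epsilon_{\mathcal{AB}}+\mathrm{tail}_\lambda(\phi)\big]\\
&+CL^2\big[\mathfrak C_m(\Phi_{\mathcal B})+\mathfrak C_{m\wedge n_{\mathcal B}}(\Psi_{\mathcal B})\big]\\
&+CL^2\Big[\kappa B\,(\Gamma_{\mathcal A}+\zeta_m)+\frac{\log(1/\delta)}{n_{\mathcal B}}\Big].
\end{aligned}$$

Appendices A.4 and A.5 prove these two statements.

The first line contains the approximation errors and the modality gap. The term $\mathcal E(\psi\circ\phi)$ vanishes at an oracle model. The tail vanishes when $\lambda$ is the smallest nonzero covariance eigenvalue, and it is always at most $d\lambda$, so no spectral condition is required.

The second line contains the complexities. The encoder is paid for with unlabeled pairs, and only the head with labels. The third line contains the teacher's error and the confidence terms.

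## 4 Examples and Discussion

We examine the bound on explicit models. The paper contains no numerical experiments.

### 4.1 Main Examples

**Information private to the teacher.** Let $A=(X,V)$, where $V$ is uniform on $\{1,\dots,k\}$ and independent of $X$. One may think of $X$ as shape and $V$ as color. Let $\phi(X)$ be uniform on a sphere of radius $1/\sqrt2$, let $\phi^*_{\mathcal A}(A)=(\phi(X),e_V/\sqrt2)$ with $e_V$ a standard basis vector, and let $r=p_{\phi^*_{\mathcal A}}$.

The kernel $r$ is $p_\phi$ times a mean-one function of $(V,V')$. Hence

$$\Delta(\phi)=0,\qquad d_{TV}(r,p_\phi)=\frac{e^{1/(2\tau)}}{e^{1/(2\tau)}+k-1}-\frac1k .$$

The distance exceeds $0.84$ for $\tau=0.1$ and $k=12$, and it can be made arbitrarily close to one. A total variation bound therefore stays large at every sample size. Theorem 3.4 gives convergence to the Bayes risk at the fast rate, provided the classes contain $\phi_{\mathcal A}^*$ and $\phi$ and the labels follow a stable head on $\phi$.

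**Optimality of the bound.** Take $d=3$, $\tau\le1$, $\lambda\le\tau/4$ and $B=1/\tau$. Let $\Psi_{\mathcal B}$ consist of the binary logistic heads with logit $w\cdot z+w_0$, where $\|w\|\le1$ and $|w_0|\le2$. Then $L=4$ is admissible, and heads with $w_0=0$ are stable.

Call a problem *well specified* if $\Delta_{\mathcal A}=\mathcal E(\psi\circ\phi)=\mathrm{tail}_\lambda(\phi)=0$ for some $\phi\in\Phi_{\mathcal B}$ and some stable $\psi$. A *label-free method* is any randomized rule that maps the classes and the samples of Steps 1 and 2 to an encoder $\hat g$ with values in the unit ball of $\mathbb R^3$. It need not return a member of $\Phi_{\mathcal B}$, and we score it with its best head.

**Theorem 4.1.** *Every label-free method satisfies the following, with $\kappa=\tau^2e^{2/\tau}/\lambda$.*

*(a) For every $0<\Delta\le\lambda/\kappa$ and all sample sizes, there is a well-specified problem with $|\Phi_{\mathcal A}|=1$, $|\Phi_{\mathcal B}|=2$ and $\Delta(\phi)\le\Delta$ on which*
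$$\mathbb E\inf_{\psi'\in\Psi_{\mathcal B}}\mathcal E(\psi'\circ\hat g)\ge c\,\kappa\Delta .$$

*(b) For every integer $12\le D\le m\wedge n_{\mathcal A}$, there is a well-specified problem with $|\Phi_{\mathcal A}|,|\Phi_{\mathcal B}|\le2^D$ and $d_{TV}(r,p_\phi)=0$ on which*
$$\mathbb E\inf_{\psi'\in\Psi_{\mathcal B}}\mathcal E(\psi'\circ\hat g)\ge \frac{c\,D}{m\wedge n_{\mathcal A}} .$$

The proof is in Appendix C. Part (a) shows that the coefficient of $\Delta(\phi)$ in Theorem 3.4 has the right order jointly in $\tau$ and $\lambda$. In particular, its exponential growth at low temperature cannot be avoided.

Now fix $\tau$ and $\lambda$, put $n=m\wedge n_{\mathcal A}$, and suppose also that $D\ge\log n$. Apply Theorem 3.4 with exact minimization, $\delta=1/n$ and $n_{\mathcal B}\to\infty$. Together with Theorem 4.1, it shows that the minimax risk over well-specified problems with gap at most $\Delta$ and classes of size at most $2^D$ is

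$$\Theta\Big(\Delta+\frac{D}{m\wedge n_{\mathcal A}}\Big),$$

and that CMCD attains it.

### 4.2 Further Discussion

**The informativeness assumption.** Lin et al. assume that, for every encoder $g$, the loss of $\psi^*\circ g$ is at most a constant $\kappa_0$ times the CMD loss between $g$ and the oracle encoder. Suppose that $\psi^*$ is an affine softmax head and $\Phi_{\mathcal B}=-\Phi_{\mathcal B}$. The encoders $g$ and $-g$ have the same CMD loss. By convexity, the average of their downstream risks is at least the risk of the constant prediction $\psi^*(\cdot\mid0)$, which is at least the label entropy $H(Y)$.

Thus $\kappa_0$ times the expected CMD loss is at least $H(Y)$ for every $g$. Their proof bounds the risk through exactly this quantity. We avoid the obstruction by letting the head move with the encoder.

**The number of independent samples.** If the $m^2$ pairs were independent, a class of size $2^D$ would contribute a Rademacher term of order $\sqrt D/m$. Theorem 4.1(b) shows that an excess risk of order $D/m$ is unavoidable. By the second expression in (1), when $r=p_\phi$ our bound charges for the student class only $CL^2D/m$, with no factor depending on the temperature.

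**Limitations.** We analyze full-batch losses and Lipschitz cross-entropy heads. We measure complexity by uniform covering numbers, which can be less favorable than Rademacher averages for some classes. We do not claim that the leading constant 6, or the powers of $B$, $\chi$ and $\kappa$ multiplying the sampling terms, are optimal.

## 5 Conclusion

The persistent error of contrastive distillation is controlled by the part of the modality gap that is visible from the target. The rest averages out at a fast rate. The link between distillation and downstream risk can be proved from boundedness alone, and its worst-case constant has order $\tau^2e^{2/\tau}/\lambda$.

## A Detailed Proofs of the Lemmas and Theorems

Each proof intersects events of total failure probability at most $C\delta$. Replacing $\delta$ by $\delta/C$ changes only the absolute constants.

We use two facts repeatedly. Population and batch Gibbs kernels take values in $[e^{-2/\tau},e^{2/\tau}]\subseteq[1/\chi,\chi]$. As functions of the encoder, their logarithms are $4B$-Lipschitz, so the kernels themselves are $4B\chi$-Lipschitz.

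### A.1 Two standard tools

Put $\mathrm{kl}(a,b)=a\log(a/b)-a+b$. For two probability densities, its integral is their KL divergence.

**Lemma A.1.** *If $b>0$, $M\ge0$ and $0\le a\le e^Mb$, then*

$$(\sqrt a-\sqrt b)^2\le\mathrm{kl}(a,b)\le(4+M)(\sqrt a-\sqrt b)^2,\qquad a\log^2(a/b)\le(2+M)\,\mathrm{kl}(a,b).$$

*Proof.* The case $a=0$ is immediate. Otherwise put $w=\log(b/a)\ge-M$. Then $\mathrm{kl}(a,b)=a(e^w-1-w)$ and

$$\mathrm{kl}(a,b)-(\sqrt a-\sqrt b)^2=2a(e^{w/2}-1-w/2)\ge0 .$$

If $w\ge0$, this difference is at most $a(e^{w/2}-1)^2=(\sqrt a-\sqrt b)^2$, and $e^w-1-w\ge w^2/2$. Both claims follow.

If $w=-v<0$, then
$$\mathrm{kl}(a,b)\le(a-b)v=(\sqrt a-\sqrt b)^2\,v\coth(v/4)\le(4+v)(\sqrt a-\sqrt b)^2.$$
Also $(2+v)(e^{-v}-1+v)-v^2$ vanishes at zero and has derivative $1-(1+v)e^{-v}\ge0$, which gives the second claim. ∎

In particular, if $a\le e^M\min(b,b')$, then

$$a\log^2(b/b')\le2(2+M)\big(\mathrm{kl}(a,b)+\mathrm{kl}(a,b')\big).\tag{2}$$

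Let $\hat\nu$ be a random measure and $\bar\nu$ a fixed one, and write $\nu u$ for $\int u\,d\nu$. Call the pair *$n$-regular on an event $\Omega$* if both masses are at most 4 on $\Omega$ and, for every fixed $u$ with $\|u\|_\infty\le1/2$ and every $t\ge1$,

$$\mathbb P\big(\Omega\cap\{(\hat\nu-\bar\nu)u>2\bar\nu u^2+10t/n\}\big)\le2e^{-t}.\tag{3}$$

The empirical measure of at least $n/3$ i.i.d. points, paired with its mean, is $n$-regular on the whole space. This follows from $e^u\le1+u+u^2$ and Markov's inequality.

The same is true of the empirical measure of the ordered pairs of distinct indices among $n$ i.i.d. points. That measure is an average of empirical measures of $\lfloor n/2\rfloor$ independent pairs, so Jensen's inequality gives the same exponential moment bound (Hoeffding, 1963).

**Lemma A.2.** *Let $(\hat\nu,\bar\nu)$ be $n$-regular on $\Omega$. Suppose that $\|u_f\|_\infty\le b$ and $\|u_f-u_{f'}\|_\infty\le b\,\mathrm{dist}(f,f')$ for $f,f'\in\mathcal F$. Fix $\eta\in(0,1]$ and $t\ge1$, and put $\xi=\mathfrak C_n(\mathcal F)+t/n$. On $\Omega$, outside an event of probability at most $4e^{-t}$,*

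$$(\hat\nu-\bar\nu)u_f\le\frac\eta b\,\bar\nu u_f^2+\frac{Cb\,\xi}\eta\qquad\text{for all }f\in\mathcal F.$$

*Proof.* Rescale so that $b=1$, and fix $\rho\in(0,1]$. Put $\rho_k=2^{-k}\rho$, and let $J$ be the first index with $\rho_J\le\rho^2$. Take a minimal $\rho_k$-net for each $k\le J$. Given $f$, let $f_J$ be a nearest point of the last net, and let $f_{k-1}$ be a point of net $k-1$ nearest to $f_k$. There are at most $N(\rho_k)$ links $(f_k,f_{k-1})$ at level $k$, and $\mathrm{dist}(f,f_0)\le2\rho$.

Apply (3) to $\eta u_{f_0}/4$ and take a union bound over the first net. This gives

$$(\hat\nu-\bar\nu)u_{f_0}\le\frac\eta2\bar\nu u_{f_0}^2+\frac{40(t+\log N(\rho))}{\eta n},\qquad\text{where }\ \bar\nu u_{f_0}^2\le2\bar\nu u_f^2+32\rho^2 .$$

If $\|v\|_\infty\le s$ and $1\le t'\le n$, then (3) applied to $\sqrt{t'/n}\,v/(2s)$ gives $(\hat\nu-\bar\nu)v\le24s\sqrt{t'/n}$, with failure probability $2e^{-t'}$. For $t'>n$, this inequality follows from the mass bounds.

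Use it on every link at level $k$, with $s=\rho_{k-1}$ and $t'=t+k+\log N(\rho_k)$. The links fail with total probability at most $2e^{-t}$. Otherwise they contribute at most

$$C\rho\sqrt{t/n}+C\int_{\rho^2/4}^\rho\sqrt{\log N(s)/n}\,ds .$$

The remainder $u_f-u_{f_J}$ contributes at most $8\rho^2$. To finish, use $\rho\sqrt{t/n}\le\rho^2+t/n$ and choose $\rho$ to attain $\mathfrak C_n(\mathcal F)$ within $1/n$. ∎

If moreover $u_f\ge0$, applying the lemma to $\pm u_f$ gives $|(\hat\nu-\bar\nu)u_f|\le\eta\,\bar\nu u_f+Cb\xi/\eta$. The choices $\eta=1/2$ and $\eta=\sqrt{b\xi}$ yield

$$\hat\nu u_f\le2\bar\nu u_f+Cb\xi,\qquad\bar\nu u_f\le2\hat\nu u_f+Cb\xi,\tag{4}$$

$$|\hat\nu u_f-1|\le C\sqrt{b\xi}\qquad\text{if }\bar\nu u_f=1\text{ and }b\xi\le1.\tag{5}$$

For a single function, $\xi=t/n$.

### A.2 Proof of Lemma 3.1

Write $n=n_{\mathcal A}$, $\xi=\mathfrak C_n(\Phi_{\mathcal A})+\log(n/\delta)/n$ and $K_f=\mathrm{KL}(r\|p_f)$. Since $h^2\le2$, we may assume that $B\chi\xi\le c$. Choose $f_0$ with $K_{f_0}\le\Delta_{\mathcal A}+1/n$. With $z_j(f)=\frac1n\sum_ip_f(A_j,A_i^+)$,

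$$\mathcal L_{\rm InfoNCE}(f)=\log n-\frac1n\sum_j\log p_f(A_j,A_j^+)+\frac1n\sum_j\log z_j(f).$$

Given $A_j$, the points $A_i^+$ with $i\ne j$ are i.i.d. The term $i=j$ changes the average by at most $\chi/n$. Thus (5), with $b=4B\chi$ and a union bound over $j$, gives $|z_j(f)-1|\le C\sqrt{B\chi\xi}\le1/2$ for all $j$ and $f$.

For $z\ge1/2$ we have $z-1-(z-1)^2\le\log z\le z-1$. Hence $f=\hat\phi_{\mathcal A}$ satisfies

$$-\epsilon_{\mathcal A}\le\frac1n\sum_j\log\frac{p_f}{p_{f_0}}(A_j,A_j^+)+\frac1{n^2}\sum_{j,i}(p_{f_0}-p_f)(A_j,A_i^+)+CB\chi\xi .$$

We bound the two averages uniformly in $f$.

In the first, each term has mean $K_{f_0}-K_f$. By (2) with $M=4B$, its second moment is at most $12B(K_{f_0}+K_f)$. Lemma A.2, with $b=4B$ and $\eta=1/12$, bounds the average by $K_{f_0}-K_f+\frac14(K_{f_0}+K_f)+CB\xi$.

In the second, the diagonal contributes at most $\chi/n$. Each other term has mean zero and second moment at most $4\chi h^2(p_{f_0},p_f)\le8\chi(K_{f_0}+K_f)$. Lemma A.2 for ordered pairs, with $b=4B\chi$ and $\eta=1/8$, bounds the average by $\frac14(K_{f_0}+K_f)+CB\chi\xi$.

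Therefore $K_{\hat\phi_{\mathcal A}}\le3K_{f_0}+2\epsilon_{\mathcal A}+CB\chi\xi$. The inequality $h^2\le\mathrm{KL}$ completes the proof. ∎

### A.3 Proof of Theorem 3.2

Define arrays $R_{ji}=r(A_j,A_i)$ and $\bar R_{ji}=\bar r(X_j,X_i)$ for $i\ne j$, with zero diagonals. Write $\mathbf X=(X_1,\dots,X_m)$.

**Lemma A.3.** *If $\zeta_m\le c$, there is an event $\Omega$ of probability at least $1-\delta$ such that, conditionally on $\mathbf X$, the measures $\hat\nu u=\langle Ru\rangle$ and $\bar\nu u=\langle\bar Ru\rangle$ are $m$-regular on $\Omega$.*

*Proof.* Let $\mathcal G_k=\sigma(\mathbf X,A_1,\dots,A_k)$. For an off-diagonal index $\alpha=(j,i)$, put $R'_\alpha=\mathbb E[R_\alpha\mid\mathbf X,A_{\min\alpha}]$. The $A_i$ are independent given $\mathbf X$, so:

- if $\max\alpha=k$, then $R_\alpha$ is $\mathcal G_k$-measurable and $\mathbb E[R_\alpha\mid\mathcal G_{k-1}]=R'_\alpha$;
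- if $\min\alpha=k$, then $R'_\alpha$ is $\mathcal G_k$-measurable and $\mathbb E[R'_\alpha\mid\mathcal G_{k-1}]=\bar R_\alpha$.

*The event $\Omega$.* Put

$$S_k=\frac1m\sum_{\max\alpha=k}R_\alpha,\qquad S'_k=\frac1m\sum_{\min\alpha=k}R'_\alpha,\qquad\bar S_k=\frac1m\sum_{\max\alpha=k}\bar R_\alpha .$$

Condition only on $(A_k,X_k)$, and group the indices $(k,i)$ and $(i,k)$. Each of the three sums then consists of independent terms in $[0,2\chi/m]$. Its mean is at most 2, because $r$ integrates to one in each argument. By the multiplicative Chernoff bound, it exceeds 4 with probability at most $e^{-m/(3\chi)}$. It never exceeds $2\chi$.

Let $\omega_k=\mathbb E[(S_k-4)_+\mid\mathcal G_{k-1}]$, and define $\omega'_k$ in the same way from $S_k'$. Let $\Omega$ be the event that all $S_k,S'_k,\bar S_k$ are at most 4, that $\sum_k\omega_k\le1$, and that $\sum_k\omega_k'\le1$. A union bound and Markov's inequality give

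$$\mathbb P(\Omega^c)\le(3m+4m\chi)e^{-m/(3\chi)}\le\delta$$

when $c$ is small enough. On $\Omega$, both measures have mass at most 4.

*Two supermartingales.* For nonnegative weights $w_\alpha$ with sum $S$, and any real numbers $v_\alpha$,

$$\mathbf 1_{\{S\le4\}}\exp\Big(\frac14\sum w_\alpha v_\alpha\Big)\le1+\frac14\sum w_\alpha(e^{v_\alpha}-1)+\frac14(S-4)_+.\tag{6}$$

For $S\le4$, this is Jensen's inequality with the remaining mass $1-S/4$ placed at zero. For $S>4$, the right side is nonnegative.

Condition on $\mathbf X$ and fix an array $u$. By (6) and $1+y\le e^y$, the variable

$$\mathbf 1_{\{S_k\le4\}}\exp\Big(\frac1{4m}\sum_{\max\alpha=k}\big[R_\alpha u_\alpha-R'_\alpha(e^{u_\alpha}-1)\big]-\frac{\omega_k}4\Big)$$

has conditional mean at most one given $\mathcal G_{k-1}$. Apply Markov's inequality to the product over $k$. On $\Omega$, outside conditional probability $e^{-t}$,

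$$\langle Ru\rangle\le\langle R'(e^u-1)\rangle+(1+4t)/m .$$

Repeat the argument with the blocks $\{\min\alpha=k\}$, the weights $R'_\alpha/m$ and the fixed array $e^u-1$. Outside a further conditional probability $e^{-t}$,

$$\langle R'(e^u-1)\rangle\le\langle\bar R\,(e^{e^u-1}-1)\rangle+(1+4t)/m .$$

The power series of $e^{e^u-1}-1-u$ starts at degree two and has nonnegative coefficients. Its value at $u=1/2$ is below $1/2$, so it is at most $2u^2$ for $|u|\le1/2$. Since $2+8t\le10t$, we obtain (3). ∎

We now prove the theorem. Since $\hat h^2\le2$ for batch kernels, we may assume that $\zeta_m\le c$. Write $f=\hat\phi_{\mathcal A}$, $\hat g=\hat\phi_{\mathcal B}$, $P=\hat p_f$, $Q_g=\hat p_g$ and $\hat K(U,V)=\langle\mathrm{kl}(U,V)\rangle$. Let $P^\circ_{ji}=p_f(A_j,A_i)$ and $Q^\circ_{ji}=p_\phi(X_j,X_i)$. Dividing the rows of these two arrays by their means gives $P$ and $Q_\phi$.

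*Estimates for fixed functions.* Apply (5) to each row conditionally on its anchor, and take a union bound. All row means of $P^\circ$, $Q^\circ$ and $\bar R$ then lie within $C\sqrt{\zeta_m}$ of one. Applying (4) to ordered pairs gives

$$\begin{aligned}
\hat h^2(P^\circ,R)&\le2h^2(p_f,r)+C\zeta_m,\\
\hat h^2(R,Q^\circ)&\le2h^2(r,p_\phi)+C\zeta_m,\\
\hat K(\bar R,Q^\circ)&\le2\Delta(\phi)+CB\zeta_m.
\end{aligned}$$

Here the summands are bounded by $\chi$, $\chi$ and $8B\chi$, and each diagonal contributes at most $\chi/m$.

Normalizing a row of mean $z$ moves it by $(1-\sqrt z)^2$ in squared Hellinger distance. Thus $\hat h^2(P,P^\circ)$ and $\hat h^2(Q_\phi,Q^\circ)$ are at most $C\zeta_m$. In particular,

$$H:=\hat h^2(P,R)\le4h^2(p_f,r)+C\zeta_m.\tag{7}$$

Put $K_g=\hat K(\bar R,Q_g)$, and let $z_j$ and $\bar z_j$ be the row means of $Q^\circ$ and $\bar R$. Then

$$K_\phi-\hat K(\bar R,Q^\circ)=\frac1m\sum_j(\bar z_j\log z_j+1-z_j)\le\frac1m\sum_j(\bar z_j-1)(z_j-1)\le C\zeta_m,$$

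and so

$$K_\phi\le2\Delta(\phi)+CB\zeta_m.\tag{8}$$

*The projected bound.* Let $M_g=\log(Q_g/Q_\phi)$. This array is determined by $\mathbf X$, is bounded by $4B$, and is $4B$-Lipschitz in $g$. Step 2 gives $\langle PM_{\hat g}\rangle\ge-\epsilon_{\mathcal{AB}}$. From $\langle Q_g\rangle=1$ and (2),

$$\langle\bar RM_g\rangle=K_\phi-K_g,\qquad\langle\bar RM_g^2\rangle\le12B(K_\phi+K_g).$$

Put $u_g=M_g+M_g^2/(48B)$. Write $P-R=(\sqrt P-\sqrt R)^2+2\sqrt R(\sqrt P-\sqrt R)$ and apply Young's inequality to the second part. This gives

$$\langle PM_g\rangle\le\langle Ru_g\rangle+52BH .$$

The arrays $u_g$ satisfy the hypotheses of Lemma A.2 with $b=5B$, and $|u_g|\le\frac{13}{12}|M_g|$. Hence

$$\langle\bar Ru_g\rangle\le K_\phi-K_g+\tfrac14(K_\phi+K_g),\qquad\langle\bar Ru_g^2\rangle\le15B(K_\phi+K_g).$$

Apply Lemmas A.3 and A.2 conditionally on $\mathbf X$, with $\eta=1/12$. Simultaneously for all $g$,

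$$\langle PM_g\rangle\le\tfrac32K_\phi-\tfrac12K_g+52BH+CB\big(\mathfrak C_m(\Phi_{\mathcal B})+\zeta_m\big).$$

At $g=\hat g$, the left side is at least $-\epsilon_{\mathcal{AB}}$, which bounds $K_{\hat g}$. We also have $\hat h^2(Q_{\hat g},Q_\phi)\le2K_{\hat g}+2K_\phi$. With (7) and (8), this proves the theorem for the first expression in (1).

*The Hellinger bound.* Step 2 also gives $\hat K(P,Q_{\hat g})\le\hat K(P,Q_\phi)+\epsilon_{\mathcal{AB}}$. By Lemma A.1,

$$\hat h^2(Q_{\hat g},Q_\phi)\le4\hat K(P,Q_\phi)+2\epsilon_{\mathcal{AB}}\le32B\,\hat h^2(P,Q_\phi)+2\epsilon_{\mathcal{AB}}.$$

Finally, $\hat h^2(P,Q_\phi)\le3\big[H+\hat h^2(R,Q^\circ)+\hat h^2(Q^\circ,Q_\phi)\big]$. The estimates above prove the theorem for the second expression in (1). ∎

### A.4 Proof of Lemma 3.3

Let $M$ be the entrywise logarithm of $\hat p_g/\hat p_\phi$. Both kernels are at least $e^{-2/\tau}$, so the mean value theorem gives $\langle M^2\rangle\le4e^{2/\tau}\hat h^2(\hat p_g,\hat p_\phi)$.

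Let $\bar g$ and $\bar\phi$ be the sample means. Let $Z$ and $F$ be the $m\times d$ matrices with rows $(g(X_i)-\bar g)/\sqrt m$ and $(\phi(X_i)-\bar\phi)/\sqrt m$. Put $J=I-\mathbf 1\mathbf 1^\top/m$. Double centering removes the row normalizers, so

$$E:=ZZ^\top-FF^\top=\frac\tau mJMJ,\qquad\|E\|_{\rm F}^2\le\tau^2\langle M^2\rangle .$$

Take a singular value decomposition $F=\sum_la_lu_lv_l^\top$, where $a_l^2=\hat\lambda_l$. By polar decomposition, $S=(ZZ^\top)^{1/2}$ equals $ZV$ for some $V$ with $\|V\|_{\rm op}\le1$. Put $W=V\sum_{l\le k}u_lv_l^\top$. Then $\|W\|_{\rm op}\le1$ and

$$\|ZW-F\|_{\rm F}^2=\sum_{l\le k}\|(S-a_lI)u_l\|^2+\sum_{l>k}a_l^2 .$$

For $l\le k$, we have $(S+a_lI)(S-a_lI)u_l=Eu_l$ and $S+a_lI\succeq a_kI$. The first sum is therefore at most $\|E\|_{\rm F}^2/\hat\lambda_k$.

The map $T(z)=W^\top(z-\bar g)+\bar\phi$ lies in $\mathcal T$, and its mean squared error on the sample is $\|ZW-F\|_{\rm F}^2$. ∎

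### A.5 Proof of Theorem 3.4

We always have $\mathcal E\le L$ and $\kappa\ge1/\lambda$. Because the bound contains $\kappa\zeta_m$, we may assume that $m\lambda\ge C\log(m/\delta)$. Write $\hat g=\hat\phi_{\mathcal B}$ and $t=\log(1/\delta)$.

*The empirical spectrum.* Let $\Pi$ project onto the eigenspaces of $\Sigma=\mathrm{Cov}(\phi(X))$ with eigenvalues at least $\lambda$. Its rank $k$ is at most $1/\lambda\le m$. Put $y_l=\phi(X_{2l})-\phi(X_{2l-1})$. The empirical covariance dominates $\frac1m\sum_{l\le m/2}\frac12y_ly_l^\top$. The matrices $\frac12y_ly_l^\top$ are independent, with mean $\Sigma$ and norm at most 2.

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). It concerns a sum of independent positive semidefinite $k\times k$ matrices of norm at most $b$. If the mean of the sum has least eigenvalue $\mu$, then the least eigenvalue of the sum is below $\mu/2$ with probability at most $ke^{-\mu/(8b)}$.

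If $k\ge1$, apply this on the range of $\Pi$, where $\mu\ge m\lambda/3$. By the min-max principle, $\hat\lambda_k\ge\lambda/6$ outside probability $ke^{-m\lambda/48}\le\delta$. For any $k$, (4) gives

$$\sum_{l>k}\hat\lambda_l\le\frac1m\sum_i\|(I-\Pi)(\phi(X_i)-\mathbb E\phi(X))\|^2\le2\,\mathrm{tail}_\lambda(\phi)+Ct/m .$$

Lemma 3.1, Theorem 3.2 and Lemma 3.3 now give a map $T\in\mathcal T$, depending only on the unlabeled data, such that

$$\frac1m\sum_i\|T(\hat g(X_i))-\phi(X_i)\|^2\le\Lambda:=C\kappa\big[G(\phi)+\epsilon_{\mathcal{AB}}+B(\Gamma_{\mathcal A}+\zeta_m)\big]+2\,\mathrm{tail}_\lambda(\phi).$$

Put $\psi_0=\psi\circ T$. This belongs to $\Psi_{\mathcal B}$ because $\psi$ is stable.

*From the sample to the population.* For $(g,\psi')\in\Phi_{\mathcal B}\times\Psi_{\mathcal B}$, define

$$u_{g,\psi'}(x)=\max_y\big|\log\psi'(y\mid g(x))-\log\psi(y\mid\phi(x))\big|^2 .$$

These functions take values in $[0,L^2]$ and are $4L^2$-Lipschitz in $(g,\psi')$ for the maximum of the two metrics.

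The product class has complexity at most $2\mathfrak C_m(\Phi_{\mathcal B})+2\mathfrak C_m(\Psi_{\mathcal B})$. To see this, take scales $\rho_1\le\rho_2$ for the two classes and use $\rho_2$ for the product. Logarithms of covering numbers add, and the integral for the class with the smaller scale grows by at most $\rho_2\sqrt{\log N_1(\rho_1)/m}\le\frac12\rho_2^2+\frac12\log N_1(\rho_1)/m$.

The sample mean of $u_{\hat g,\psi_0}$ is at most $L^2\Lambda$. Since (4) is uniform over the product class,

$$\mathbb E_X\,u_{\hat g,\psi_0}(X)\le2L^2\Lambda+CL^2\big[\mathfrak C_m(\Phi_{\mathcal B})+\mathfrak C_m(\Psi_{\mathcal B})+t/m\big].\tag{9}$$

Next let $q,q'$ be label distributions such that $v=\log(q/q')$ satisfies $|v|\le s$. Since $\mathbb E_qe^{-v}=1$, we have $\mathbb E_qe^v\le2\cosh s-1\le\cosh^2s\le e^{s^2}$. The variational inequality $\mathbb E_\pi v\le\mathrm{KL}(\pi\|q)+\log\mathbb E_qe^v$ then gives $\mathrm{KL}(\pi\|q')\le2\,\mathrm{KL}(\pi\|q)+s^2$. Applying this at each $x$,

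$$\mathcal E_0:=\mathcal E(\psi_0\circ\hat g)\le2\,\mathcal E(\psi\circ\phi)+\mathbb E_X\,u_{\hat g,\psi_0}(X).\tag{10}$$

*The labeled sample.* Condition on the unlabeled data. For $\psi'\in\Psi_{\mathcal B}$, write $\mathcal E'=\mathcal E(\psi'\circ\hat g)$. The function $\log\big[\psi'(y\mid\hat g(x))/\psi_0(y\mid\hat g(x))\big]$ has mean $\mathcal E_0-\mathcal E'$. By (2) with $M=L$, its second moment is at most $6L(\mathcal E_0+\mathcal E')$. At $\psi'=\hat\psi_{\mathcal B}$, its empirical mean is at least $-\epsilon_{\mathcal B}$.

Lemma A.2, with $b=L$ and $\eta=1/12$, therefore yields

$$\mathcal E(\hat\psi_{\mathcal B}\circ\hat g)\le3\mathcal E_0+2\epsilon_{\mathcal B}+CL\big[\mathfrak C_{n_{\mathcal B}}(\Psi_{\mathcal B})+t/n_{\mathcal B}\big].$$

Substituting (9) and (10), and using that $\mathfrak C_n$ is nonincreasing in $n$, proves the theorem. ∎

## B Discussion of the CMC Loss

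Lin et al. also run Step 2 with the CLIP-style loss

$$\mathcal L_{\rm CMC}(g)=-\frac1{2m}\sum_j\Big[\log\frac{e^{f(A_j)\cdot g(X_j)/\tau}}{\sum_ie^{f(A_i)\cdot g(X_j)/\tau}}+\log\frac{e^{f(A_j)\cdot g(X_j)/\tau}}{\sum_ie^{f(A_j)\cdot g(X_i)/\tau}}\Big],$$

where $f=\hat\phi_{\mathcal A}$. They treat it under an additional assumption and ask for a better analysis. The next result shows that an excess-risk bound for this loss needs a different notion of gap.

**Proposition B.1.** *There is a problem with identical modalities, unit-norm encoders, $|\Phi_{\mathcal B}|=2$ and $d_{TV}(r,p_\phi)=\Delta_{\mathcal A}=\mathcal E(\psi\circ\phi)=0$ such that, with probability tending to one as $m\to\infty$, every head on the CMC minimizer has excess risk at least $c$.*

*Proof.* Let $\tau=1$, and let $A=X=(s,u)$ be uniform on $\{\pm1\}^2$. Put $\phi=(s/4,u/4,\sqrt{7/8})$ and $g=(s,0,0)$. Take $r=p_\phi$, $\Phi_{\mathcal A}=\{\phi\}$ and $\Phi_{\mathcal B}=\{\phi,g\}$. Let the label be binary with logit $u/4$. By the law of large numbers,

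$$\begin{aligned}
\mathcal L_{\rm CMC}(\phi)-\log m&\to-\tfrac18+2\log\cosh\tfrac1{16}\ge-\tfrac18,\\
\mathcal L_{\rm CMC}(g)-\log m&\to-\tfrac14+\log\cosh\tfrac14\le-\tfrac7{32}.
\end{aligned}$$

The minimizer is thus eventually $g$. Since $g(X)$ is independent of the label, every head on it has excess risk at least the mutual information $I(Y;u)>0$. ∎

## C Details of the Lower-Bound Constructions

We prove Theorem 4.1. Logits of heads in $\Psi_{\mathcal B}$ lie in $[-3,3]$, where the logistic loss is strongly convex. Let $\ell$ be the true logit. Let $\Pi^\perp$ project $L^2(\mu_{\mathcal B})$ onto the orthogonal complement of the constants and the three coordinates of $\hat g$. Then

$$\inf_{\psi'}\mathcal E(\psi'\circ\hat g)\ge c\,\|\Pi^\perp\ell\|^2.\tag{11}$$

The centered coordinates of $\hat g$ span at most three dimensions. So, for orthonormal mean-zero functions $e_1,\dots,e_k$,

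$$\sum_{l\le k}\|\Pi^\perp e_l\|^2\ge k-3.\tag{12}$$

**Proof of part (a).** Let $A=X=(s,v)$, where $s$ is a uniform sign and $v$ is an independent uniform angle. Define

$$\phi_\theta(s,v)=\big(\sqrt{1-2\lambda}\,s,\ \sqrt{2\lambda}\cos(v+s\theta),\ \sqrt{2\lambda}\sin(v+s\theta)\big).$$

The features form two distant circles, which $\theta$ turns in opposite directions. The covariance eigenvalues are $1-2\lambda,\lambda,\lambda$, so $\mathrm{tail}_\lambda(\phi_\theta)=0$. The normalizer of $p_{\phi_\theta}$ depends on neither the anchor nor $\theta$. Hence $r=p_{\phi_0}$ has the required marginals, and $\bar r=r$. Take $\Phi_{\mathcal A}=\{\phi_0\}$ and $\Phi_{\mathcal B}=\{\phi_\theta,\phi_{-\theta}\}$.

Put $b=2\lambda/\tau\le1/2$. Under $r$, the two signs differ with probability $(1+e^{2(1-2\lambda)/\tau})^{-1}\le e^{1-2/\tau}$. Independently of the signs, the angle difference $\omega$ has density proportional to $e^{b\cos\omega}$. We have $\mathbb E\sin\omega=0$. Also $0\le\mathbb E\cos\omega\le b$, because this mean vanishes at $b=0$ and its derivative in $b$ is a variance bounded by one.

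The kernels $p_{\phi_0}$ and $p_{\phi_{\pm\theta}}$ agree when the signs agree. Therefore

$$\Delta(\phi_{\pm\theta})\le e^{1-2/\tau}\,b\,\mathbb E[\cos\omega-\cos(\omega+2\theta)]\le2e^{1-2/\tau}b^2\sin^2\theta\le\frac{22\lambda\sin^2\theta}\kappa .$$

Choose $\theta$ with $\sin^2\theta=\kappa\Delta/(22\lambda)\le1/22$.

Consider the four problems whose logit is the second or third coordinate of $\phi_\theta$ or $\phi_{-\theta}$. They are well specified, have gap at most $\Delta$, and share the same law of unlabeled data. In terms of the orthonormal functions $(e_1,e_2,e_3,e_4)=\sqrt2(\cos v,\sin v,s\sin v,s\cos v)$, their logits are

$$\sqrt\lambda\,(e_1\cos\theta\mp e_3\sin\theta),\qquad\sqrt\lambda\,(e_2\cos\theta\pm e_4\sin\theta).$$

Average $\|\Pi^\perp\ell\|^2$ over the four problems. The cross terms cancel and $\cos^2\theta\ge\sin^2\theta$. By (12), the average is at least

$$\frac\lambda2\sin^2\theta\sum_{l\le4}\|\Pi^\perp e_l\|^2\ge\frac{\kappa\Delta}{44}.$$

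Taking expectations and applying (11) proves the claim for one of the four problems. ∎

**Proof of part (b).** We use the rare-cell construction of Ehrenfeucht et al. (1989). Put $n=m\wedge n_{\mathcal A}$. Let $X=(J,s)$, where $s$ is an independent uniform sign, $\mathbb P(J=j)=1/(4n)$ for $1\le j\le D$, and $J=0$ otherwise. For $\sigma\in\{\pm1\}^D$, with $\sigma_0=1$, put $\phi_\sigma(X)=(\sigma_Js,0,0)$. Let $\Phi_{\mathcal B}$ consist of these encoders. Draw $\sigma$ uniformly, and let the true logit be $\ell=\sigma_Js$.

If $m\le n_{\mathcal A}$, let $A=\sigma_Js$, and let the only teacher be $\phi^*_{\mathcal A}(a)=(a,0,0)$. Otherwise let $A=X$, $\Phi_{\mathcal A}=\Phi_{\mathcal B}$ and $\phi^*_{\mathcal A}=\phi_\sigma$. In both cases take $r=p_{\phi^*_{\mathcal A}}$. Its normalizer is the constant $\cosh(1/\tau)$, so it has the required marginals. The problem is well specified, and $d_{TV}(r,p_{\phi_\sigma})=0$.

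In the first case only the paired sample carries information about $\sigma$, and in the second only the source sample does. That sample visits at most $2n$ cells, and its likelihood involves only the signs of those cells. The set $U\subseteq\{1,\dots,D\}$ of cells it misses thus has $\mathbb E|U|\ge D/2$. Given the data, the signs $(\sigma_j)_{j\in U}$ remain independent and uniform.

The functions $e_j=\sqrt{4n}\,s\,\mathbf 1_{\{J=j\}}$ are orthonormal with mean zero. Averaging over the unseen signs and applying (12),

$$\mathbb E\|\Pi^\perp\ell\|^2\ge\frac1{4n}\,\mathbb E\sum_{j\in U}\|\Pi^\perp e_j\|^2\ge\frac{D/2-3}{4n}\ge\frac D{16n}.$$

Some $\sigma$ attains at least this average, and (11) completes the proof. ∎
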